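# INCOMPLETE-CHOLESKY PRECONDITIONERS CAN NEED NEARLY COMPLETE FILL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the number of nonzeros in incomplete-Cholesky factors that hold for every ordering and every dropping rule. They cover the unmodified, modified, relaxed, and positively shifted factorizations of diagonally dominant M-matrices. For every $\epsilon>0$ there are a $\delta>0$ and infinitely many unweighted 5-regular graphs whose Laplacians, with or without a small shift, need $n^{2-\epsilon}$ nonzeros to reach condition number $n^{\delta}$. Certain seven-point matrices on irregular three-dimensional domains, with two coefficient values of polynomially large ratio, need $n^{4/3-\epsilon}$ nonzeros. Complete factors of these matrices have $O(n^2)$ and $O(n^{4/3})$ nonzeros. In contrast, randomized factorizations that enlarge the entries they keep are known to reach a constant condition number with nearly linear fill. The proof expresses the inverse of an incomplete factorization as a sum over walks with submultiplicative weights.

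## 1. Introduction

This paper shows that dropping entries during Gaussian elimination cannot produce sparse, well-conditioned preconditioners for all sparse M-matrices. Incomplete-Cholesky factorization was analyzed for M-matrices by Meijerink and van der Vorst [15]. Its variants treat the diagonal in different ways: the modified factorization (MICC) preserves row sums [9], the relaxed factorization interpolates between the unmodified and modified ones [1], and the shifted factorization enlarges the diagonal [14]. All of them leave the user free to choose the ordering and the entries to drop.

Bern, Gilbert, Hendrickson, Nguyen, and Toledo [2] analyzed MICC by combinatorial means, and Guattery [8] did so for the unmodified factorization. The analysis in [2] rests on a sign pattern. The negative off-diagonal entries of the preconditioner $B$ lie on edges of the matrix $A$, and dropped fill appears in $B$ as positive edges. For model problems, that paper shows how the negative edges support the positive ones. It also presents Vaidya's preconditioners, which drop edges first and then factor exactly, and which have guarantees on irregular problems.

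This raises a general question. Does every sparse M-matrix have *some* ordering and *some* nearly linear fill pattern for which incomplete Cholesky gives a small condition number? We show that it does not, and that in the worst case dropping saves almost nothing over a complete factorization. The obstruction comes from the sign pattern used in [2].

The closest positive results use one more operation. Kyng, Lee, Peng, Sachdeva, and Spielman [11] showed that every Laplacian has an approximate Cholesky factor of linear size. Kyng and Sachdeva [12] obtained a constant condition number with $O(m\log^3 n)$ nonzeros, for a graph with $m$ edges, by sampling the fill and *scaling up* the sampled entries; see [3] for recent work on such sampling. Our results show that no choice of ordering and pattern can replace the scaling.

The earlier negative results that we know concern narrower classes. Lipton, Rose, and Tarjan [13] showed that most sparse graphs have quadratic fill under exact elimination. Miller and Richter [16] proved lower bounds for spanning-tree preconditioners. Greenbaum and Rodrigue [7] studied optimal preconditioners with a prescribed pattern numerically, and Chen and Toledo [4] observed that drop-tolerance factorizations stagnate on difficult three-dimensional problems. We know of no earlier superlinear bound on incomplete factors that holds for all orderings and patterns.

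The paper has three parts. In §2 and §3 we define incomplete factorizations and develop tools that apply to any M-matrix. In §4 we prove the main bound, for matrices whose graphs are thick rings. In §5 we apply it to unweighted graphs and to three-dimensional grids. Conclusions follow in §6.

### 1.1. A Summary of the Results

Let $K\ge1$ be a target condition number.

There are arbitrarily large unweighted 5-regular graphs, depending on $K$, on which every incomplete-Cholesky preconditioner with condition number at most $K$ has
$$\Omega\!\left(\frac{n^2}{K^{27}\log^{13}n}\right)$$
nonzeros in its factor (Theorem 5.1). The constant is absolute, so $K$ may grow with $n$. For direct sums of shifted Laplacians, a nearly quadratic bound persists even when $n^\delta$ outlying eigenvalues are ignored (Corollary 5.2).

There are seven-point matrices on connected subsets of $\mathbb Z^3$, again depending on $K$, for which the bound is
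$$\Omega\!\left(\frac{n^{4/3}}{K^{27}\log^{13}n}\right)$$
(Theorem 5.3). They have two coefficient values, of ratio $O(\sqrt n)$. Nested dissection factors these matrices exactly with $O(n^{4/3})$ nonzeros [13, 17]. With a third, very small coefficient, the bound also holds on a full cube, provided that the largest preconditioned eigenvalue is also at most $K$ (Corollary 5.4).

The proof sets two facts against each other. A good factorization of a thick ring must place substantial total weight on entries that join distant parts of the ring. But if a good factorization never enlarges an entry, then those entries have a small Frobenius norm. So there must be very many of them.

We have not optimized the exponents of $K$ and $\log n$. The results bound condition numbers; they are not lower bounds on the number of Conjugate Gradient iterations.

## 2. Incomplete Factorizations

As in [2], an *M-matrix* is a symmetric diagonally dominant matrix with nonpositive off-diagonals. The edge $ij$ of its graph has weight $a_{ij}=-A_{ij}$. We write $A[x]=x^TAx$ and $[t]=\{1,\dots,t\}$, and $\mathbf 1$ is the all-ones vector. Between matrices, $\le$ is the entrywise order and $\preceq$ is the semidefinite order. Logarithms are to base 2.

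The *support* $\sigma(A,B)$ is the least $\tau$ with $A\preceq\tau B$. The *condition number* is $\kappa(A,B)=\sigma(A,B)\sigma(B,A)$. For positive definite matrices this is the ratio of the extreme eigenvalues of $B^{-1}A$. It is infinite if the null spaces differ.

### 2.1. The Class of Preconditioners

**DEFINITION 2.1.** *An* incomplete factorization *of an M-matrix $A$ consists of an ordering $1,\dots,n$ of the vertices, a diagonal matrix $D=\operatorname{diag}(d_i)\ge0$, and a strictly upper triangular matrix $P=(p_{ij})$. We require that $P$ and*
$$B=(I-P)^TD(I-P)$$
*satisfy two conditions:*

- **(F1)** *$P\ge0$, and every row sum of $P$ is at most 1;*
- **(F2)** *$B_{ij}\ge A_{ij}$ for all $i\ne j$.*

*The* size *of the factorization is the number of nonzeros in $I-P$.*

Put $u_{ij}=d_ip_{ij}$. Condition (F2) says that for $i<j$,
$$u_{ij}=\theta_{ij}\Big(a_{ij}+\sum_{k<i}d_kp_{ki}p_{kj}\Big)\quad\text{for some }\theta_{ij}\in[0,1].\tag{2.1}$$
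Thus an entry of the factor never exceeds the original entry plus the fill that it receives. We fix such numbers $\theta_{ij}$, and we set $\theta_{ji}=\theta_{ij}$ and $\theta_{ii}=0$.

A *dropping algorithm* processes the vertices in any order. In step $i$ it does the following.

1. It replaces any symmetric set of off-diagonal entries of the active submatrix by zeros. Let $-u_{ij}$, $j>i$, be the entries left in row $i$.
2. It chooses any pivot $d_i\ge\sum_{j>i}u_{ij}$ and sets $p_{ij}=u_{ij}/d_i$, or $p_{ij}=0$ if $d_i=0$.
3. For each pair of distinct $j,k>i$, it either subtracts $d_ip_{ij}p_{ik}$ from entries $(j,k)$ and $(k,j)$ or discards this update.

The output clearly satisfies (F1) and (2.1). The choices may depend on $A$ in any way and may take any amount of time to compute.

The usual factorizations are dropping algorithms. Elimination preserves diagonal dominance. So does dropping an entry of magnitude $a$ while lowering the two corresponding diagonal entries by at most $a$. Hence the pivots of the unmodified, modified, relaxed (with parameter in $[0,1]$), and positively shifted factorizations satisfy the inequality in step 2. This holds whether entries are dropped by position, by level, or by magnitude. Vaidya's preconditioners are the case in which all dropping occurs in the first step.

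If $B$ is an incomplete factorization of $A$, then so is $cB$ for $0<c\le1$, with the same size. Taking $c=\min\{1,1/\sigma(B,A)\}$ gives the normalization that we use.

**LEMMA 2.2.** *If an incomplete factorization satisfies $\sigma(A,B)\le K$ and $\kappa(A,B)\le K$, then there is one of the same size with $A/K\preceq B\preceq A$.*

### 2.2. The Energy Lemma: The Graph That Remains

After $t$ steps, the *remaining graph* has vertices $t+1,\dots,n$ and weights
$$w^{(t)}_{ij}=\theta_{ij}\Big(a_{ij}+\sum_{k\le t}d_kp_{ki}p_{kj}\Big).$$
By (2.1) we have $w^{(t)}_{ij}\le u_{ij}$ for $t<i<j$, with equality when $i=t+1$. In particular, every edge of the remaining graph occupies a nonzero of $P$. Let
$$\mathcal E_t(x)=\sum_{t<i<j}w^{(t)}_{ij}(x_i-x_j)^2 .$$

**LEMMA 2.3 (Energy Lemma).** *For every incomplete factorization, every $t$, and every vector $\psi$,*
$$\mathcal E_t(\psi)\le\sum_{i<j}a_{ij}(\psi_i-\psi_j)^2.\tag{2.2}$$
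*If the entries of $\psi$ lie in $[0,1]$, then there is a vector $x$ that agrees with $\psi$ outside $[t]$ and satisfies*
$$B[x]\le2B[\mathbf 1]+2\mathcal E_t(\psi).\tag{2.3}$$

*Proof.* Fix $i$, and let $\delta_j=\psi_i-\psi_j$ and $\pi_i=\sum_jp_{ij}\le1$. Step $i$ removes the edges at $i$ and adds at most $d_ip_{ij}p_{ik}$ to each edge $jk$. Therefore
$$
\begin{aligned}
\mathcal E_{i-1}(\psi)-\mathcal E_i(\psi)&\ge d_i\Big(\sum_jp_{ij}\delta_j^2-\sum_{j<k}p_{ij}p_{ik}(\delta_j-\delta_k)^2\Big)\\
&=d_i\Big((1-\pi_i)\sum_jp_{ij}\delta_j^2+\Big(\sum_jp_{ij}\delta_j\Big)^2\Big)\ \ge\ d_i\Big(\sum_jp_{ij}\delta_j\Big)^2 .
\end{aligned}\tag{2.4}
$$
So $\mathcal E_t(\psi)$ is nonincreasing in $t$, which proves (2.2).

Set $x_i=\psi_i$ for $i>t$, and $x_i=\sum_jp_{ij}x_j$ for $i=t,t-1,\dots,1$. Then
$$B[x]=\sum_{i>t}d_i\Big((1-\pi_i)\psi_i+\sum_jp_{ij}(\psi_i-\psi_j)\Big)^2 .$$
We have $\sum_id_i(1-\pi_i)^2=B[\mathbf 1]$. Using $(a+b)^2\le2a^2+2b^2$ and summing (2.4) over $i>t$ gives (2.3). □

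## 3. Walks and Decay

This section shows that an incomplete factorization with a well-behaved inverse cannot concentrate the weight of long walks on a few entries. Throughout, we fix an incomplete factorization and a $t<n$ such that the leading $t\times t$ block $B_t$ of $B$ is positive definite. Since $B_t=(I-P_t)^TD_t(I-P_t)$, the pivots $d_1,\dots,d_t$ are positive. Let $Z$ be $B_t^{-1}$, padded with zeros to order $n$.

### 3.1. The Walk Lemma: Expanding the Inverse

In exact elimination, fill arises from paths whose interior vertices precede both endpoints [18]. We need a weighted version of this fact that accounts for dropping.

Let $\omega=(v_0,\dots,v_\ell)$, with $\ell\ge0$, be a walk in the graph of $A$. An *arch* of $\omega$ is a pair of positions $h<h'$ such that every vertex strictly between them is smaller than both $v_h$ and $v_{h'}$. Adjacent positions always form an arch. Let $\bar d_v=d_v$ for $v\le t$ and $\bar d_v=1$ for $v>t$. Define
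$$\phi(\omega)=\prod_{h=1}^{\ell}a_{v_{h-1}v_h}\prod_{\text{arches }(h,h')}\theta_{v_hv_{h'}},\qquad \operatorname{wt}(\omega)=\frac{\phi(\omega)}{\prod_{h=0}^{\ell}\bar d_{v_h}} .$$
We call $\operatorname{wt}(\omega)$ the *weight* of $\omega$. It is nonnegative and invariant under reversal.

**LEMMA 3.1 (Walk Lemma).**

(a) *For $i,j\le t$, the entry $Z_{ij}$ is the total weight of the walks from $i$ to $j$ that stay in $[t]$.*

(b) *For $t<i<j$, the number $w^{(t)}_{ij}$ is the total weight of the walks from $i$ to $j$ whose interior lies in $[t]$.*

(c) *The walks that start at a given vertex and end at their first vertex outside $[t]$ have total weight at most 1.*

(d) *If deleting one step $ij$ splits $\omega$ into $\omega_1$ and $\omega_2$, then $\operatorname{wt}(\omega)\le\operatorname{wt}(\omega_1)\,a_{ij}\operatorname{wt}(\omega_2)$.*

*Proof.* Suppose that the largest vertex of some contiguous part of $\omega$ occurs more than once in that part. Two consecutive occurrences then form an arch, and $\phi(\omega)=0$ because $\theta_{kk}=0$. We may therefore consider only walks in which every contiguous part has a unique maximum. There are finitely many such walks.

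We first show by induction on $i$ that for $i\le t$ and $j>i$,
$$u_{ij}=\sum_\omega\frac{\phi(\omega)}{\prod_{0<h<\ell}d_{v_h}},\tag{3.1}$$
where the sum is over walks from $i$ to $j$ whose interior vertices are smaller than $i$. The walk of length one contributes $\theta_{ij}a_{ij}$. Split any longer walk at its largest interior vertex $k$ into walks $\omega'$ and $\omega''$ that share $k$. The only arch with $k$ strictly inside is $(0,\ell)$, so $\phi(\omega)=\theta_{ij}\phi(\omega')\phi(\omega'')$. By induction, the walks with a given $k$ contribute $\theta_{ij}u_{ki}u_{kj}/d_k$. Now (2.1) gives (3.1). The same computation, with $k$ restricted to $[t]$, proves (b).

Call a walk *ascending* if its last vertex is larger than all the others, and the others lie in $[t]$. Split such a walk at its successive records $k_0<k_1<\dots<k_m$, the vertices that exceed all their predecessors. No arch has a record strictly inside. By (3.1), the ascending walks with these records have total weight
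$$p_{k_0k_1}p_{k_1k_2}\cdots p_{k_{m-1}k_m}/\bar d_{k_m}.\tag{3.2}$$
Hence the sum in (c) is the probability that the Markov chain with substochastic transition matrix $P$ reaches a vertex outside $[t]$. This proves (c).

Let $N=(I-P_t)^{-1}$. By (3.2), the ascending walks from $i$ to $k\le t$ have total weight $N_{ik}/d_k$. A walk from $i$ to $j$ in $[t]$ splits at its maximum $k$ into an ascending walk and a reversed ascending walk, and no arch has $k$ strictly inside. Counting the pivot $d_k$ once, we obtain the total $\sum_kN_{ik}N_{jk}/d_k=Z_{ij}$. This proves (a).

For (d), the arches of $\omega_1$ and $\omega_2$ are distinct arches of $\omega$, and every other arch of $\omega$ contributes a factor of at most 1. □

Part (d) uses $\theta_{ij}\le1$, and it can fail for factorizations that scale up the fill.

### 3.2. The Decay Lemma: Long Walks Are Spread Out

Designate some edges of weight 1 as *links*. Let $E$ be the set of links taken in both directions. Let $R$ be the $|E|\times n$ matrix for which $(Rx)_e$ is the value of $x$ at the tail of $e$. Let $(Z_k)_{ij}$ be the total weight of the walks from $i$ to $j$ in $[t]$ that take at least $k$ steps along links, and put
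$$T_k=RZ_kR^T .$$
Then $T_0=RZR^T$ is positive semidefinite, and $0\le T_k\le T_0$.

Deriving decay from submultiplicative walk weights is a standard device in statistical mechanics; see Simon [19]. Decay of the inverse of a well-conditioned band matrix is also classical [5]. Here $B$ need not be banded, and $T_0$ may have some very large eigenvalues. The next lemma shows that a small number of them costs only an additive term in the Frobenius norm.

**LEMMA 3.2 (Decay Lemma).** *Suppose that $\|T_0\|_2\le\Lambda$ and that at most $q$ eigenvalues of $T_0$ exceed $\tau>0$. Let $b\ge2\tau$ be an integer. Then for every integer $j\ge0$,*
$$\|T_{jb}\|_F\le2^{-j}\Lambda\sqrt{|E|}+\frac{2\Lambda^2\sqrt q}{b}.$$

*Proof.* A walk with at least $k+b$ link steps can be split by deleting any one of its link steps numbered $k+1,\dots,k+b$. The first piece has at least $k$ link steps. The two pieces and the deleted step determine both the walk and the place of the split. By parts (a) and (d) of Lemma 3.1,
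$$b\,T_{k+b}\le T_k\,S\,T_0 ,$$
where $S$ is the permutation matrix that reverses the directed links.

Write $T_0=T'+T''$, where $\|T'\|_2\le\tau$ and $\|T''\|_F\le\Lambda\sqrt q$. Since $0\le T_k\le T_0$, we have $\|T_k\|_2\le\Lambda$. The Frobenius norm is monotone on nonnegative matrices, so
$$\|T_{k+b}\|_F\le\frac{\|T_k\|_F\|T'\|_2+\|T_k\|_2\|T''\|_F}{b}\le\frac12\|T_k\|_F+\frac{\Lambda^2\sqrt q}{b}.$$
The claim follows by iterating from $\|T_0\|_F\le\Lambda\sqrt{|E|}$. □

## 4. Analysis of Ring Matrices

We now define the hard matrices. Let $H$ be a connected unweighted graph with $r\ge2$ vertices. Let $\gamma\in(0,1]$ be a lower bound on the second smallest eigenvalue of its Laplacian. Arrange $q$ copies of $H$, called *layers*, in a cycle, and join corresponding vertices of consecutive layers. Call the resulting graph $G$, and let $\Delta$ be its maximum degree. The *layer distance* of two vertices is the cyclic distance between their layers. We write $G[y]=\sum_{uv}(y_u-y_v)^2$, where the sum is over the edges of $G$.

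The Laplacian of $G$ is our main example. To treat three-dimensional grids at the same time, we allow each vertex to be replaced by a well-conducting cluster.

**DEFINITION 4.1.** *An M-matrix $A$ is a* ring matrix *over $G$ if its vertices can be partitioned into nonempty* clusters *$X_v$, one for each vertex $v$ of $G$, such that:*

1. *for each edge $uv$ of $G$, exactly one edge joins $X_u$ and $X_v$, and it has weight 1; these edges are the* links, *and no other edge joins different clusters;*
2. *$(x_i-x_j)^2\le\mathcal C_v(x)$ for all $x$ and all $i,j\in X_v$, where $\mathcal C_v(x)$ is the sum of $a_{kl}(x_k-x_l)^2$ over the edges inside $X_v$;*
3. *$A[\mathbf 1]\le r/q$.*

**THEOREM 4.2.** *There are absolute constants $C,c>0$ with the following property. Let $A$ be a ring matrix over $G$, let $K\ge1$, and put $\beta=\Delta^2K/\gamma$. Suppose that $q\ge C\beta^{5/2}\log r$. Then every incomplete factorization with $A/K\preceq B\preceq A$ has size at least*
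$$\frac{c\,r^2}{q\,\beta^{19}\log^{10}r}.$$

The rest of this section proves the theorem. Fix such a factorization, and set
$$b=\lceil16\beta\rceil,\qquad k_0=b\lceil\log(\Delta r)\rceil,\qquad\rho=k_0+2,\qquad g=\lceil84\rho\sqrt\beta\,\rceil .$$
Then $g\ge\rho\ge1/\gamma$. Since $\Delta\le r+1$, we also have $g=O(\beta^{3/2}\log r)$. We choose $C$ so that
$$q\ge40000\,\beta g.\tag{4.1}$$
If $r<\gamma g$, then $r^2/q<r\le n$. The theorem is trivial in that case, because the size is at least $n$. So we assume that $r\ge\gamma g$ and put $s=\lceil r/(\gamma g)\rceil$. Then $s\le2r/(\gamma g)$ and $s\le r$.

### 4.1. Choosing a Stopping Time

A cluster is *alive* after step $t$ if its last vertex is larger than $t$. A *window* is a set of $g$ consecutive layers. Each window initially has $gr>s$ live clusters, and each step kills at most one cluster. Let $t$ be the first step after which some window has exactly $s$ live clusters. Then $t<n$, and every window has at least $s$ live clusters. We number the layers $1,\dots,q$ so that the window $J_0=\{1,\dots,g\}$ has exactly $s$.

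The graph of $A$ is connected, so its leading block $A_t$ is positive definite. Hence so is $B_t\succeq A_t/K$, and §3 applies.

Given a vector $x$, let $y_v$ be its value at the last vertex of $X_v$. If the link $ij$ joins $X_u$ and $X_v$, then
$$(y_u-y_v)^2\le3\big(\mathcal C_u(x)+(x_i-x_j)^2+\mathcal C_v(x)\big).$$
Also $x_i^2\le2y_v^2+2\mathcal C_v(x)$ for every $i\in X_v$. Summing these inequalities gives
$$G[y]\le3\Delta A[x],\qquad\|Rx\|^2\le2\Delta\big(\|y\|^2+A[x]\big).\tag{4.2}$$

Let $z(v)$ be the layer of $v$, and let $m_z$ be the mean of $y$ on layer $z$. For a window $J$, let $G_J[y]$ be the part of $G[y]$ that comes from edges inside $J$. The definition of $\gamma$ and the Cauchy–Schwarz inequality give
$$\sum_{z(v)\in J}(y_v-m_{z(v)})^2\le\frac{G_J[y]}\gamma,\qquad(m_z-m_{z'})^2\le\frac{g\,G_J[y]}r\quad(z,z'\in J).\tag{4.3}$$
Let $\bar y_J$ be the mean of $y$ over the live clusters of $J$. There are at least $s\ge r/(\gamma g)$ of them. Therefore, for every $z\in J$,
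$$(\bar y_J-m_z)^2\le\frac{2G_J[y]}{\gamma s}+\frac{2g\,G_J[y]}r\le\frac{4g\,G_J[y]}r.\tag{4.4}$$

Call an edge of the remaining graph *long* if its endpoints lie in clusters at layer distance at least $\rho$, and *short* otherwise. Let $M$ be the total weight of the long edges. We bound $M$ from below and from above.

### 4.2. The Long Edges Must Be Heavy

We test the preconditioner on a sawtooth that rises across $J_0$ and falls slowly around the rest of the ring. Too few clusters survive in $J_0$ for short edges to support the rise.

**LEMMA 4.3.** *We have $M\ge r/(1728\,\Delta Kg)$.*

*Proof.* On the clusters of layer $z$, let $\psi$ have the value $z/g$ if $1\le z\le g$, and the value $(q-z)/(q-g)$ if $g\le z\le q$. Let $x$ be the vector given by the Energy Lemma, and define $y$ from $x$ as above. On live clusters, $y$ agrees with $\psi$.

We first bound $B[x]$ from below. Let $J_-$ and $J_+$ be the windows immediately before and after $J_0$. Since $q\ge5g$, we have $\bar y_{J_-}\le1/4$ and $\bar y_{J_+}\ge3/4$. Each of
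$$|\bar y_{J_-}-m_q|,\qquad|m_q-m_{g+1}|,\qquad|m_{g+1}-\bar y_{J_+}|$$
is at most $2\sqrt{gG[y]/r}$. For the first and third this is (4.4). For the second it is the Cauchy–Schwarz inequality across $g+1$ pairs of consecutive layers. Hence $G[y]\ge r/(144g)$. By (4.2) and $B\succeq A/K$,
$$B[x]\ge\frac r{432\,\Delta Kg}.\tag{4.5}$$

Next we split $\mathcal E_t(\psi)$ into three parts.

The long edges contribute at most $M$.

Consider the short edges with an endpoint in $J_0$. Applying (2.2) to the indicator vector of a cluster shows that the remaining edges leaving it have total weight at most $\Delta$. Only $s$ clusters of $J_0$ are alive. The vector $\psi$ is constant on each cluster and changes by at most $\rho/g$ along a short edge. These edges therefore contribute at most $\Delta s\rho^2/g^2\le2\Delta r\rho^2/(\gamma g^3)$.

Consider a short edge with no endpoint in $J_0$, at layer distance $h$. It cannot jump over $J_0$, because $\rho\le g$. So $\psi$ changes along it by $h/(q-g)\le2h/q$. The function $e^{2\pi\mathrm iz/q}$ changes along the same edge by $2\sin(\pi h/q)\ge4h/q$ in absolute value. Applying (2.2) to the real and imaginary parts of this function, we find that these edges contribute at most $\frac14rq(2\pi/q)^2\le10r/q$.

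Since $B[\mathbf 1]\le A[\mathbf 1]\le r/q$, inequalities (2.3) and (4.5) give
$$\frac r{432\,\Delta Kg}\le\frac{22r}q+\frac{4\Delta r\rho^2}{\gamma g^3}+2M .$$
The first term on the right is at most a quarter of the left side, by (4.1). So is the second, because $g^2\ge6912\beta\rho^2$. The lemma follows. □

### 4.3. The Long Edges Must Be Numerous

**LEMMA 4.4.** *We have $\|T_{k_0}\|_F\le192\,\beta g^4\sqrt q$.*

*Proof.* Let $x$ be supported in $[t]$. Then $y$ vanishes on the live clusters, so $\bar y_J=0$ for every window $J$. By (4.3) and (4.4),
$$\sum_{z(v)\in J}y_v^2\le\frac{G_J[y]}\gamma+r\sum_{z\in J}m_z^2\le5g^2G_J[y].$$
Every layer lies in $g$ windows and every edge in at most $g$. Summing over the windows gives $\|y\|^2\le5g^2G[y]$. By (4.2),
$$\|Rx\|^2\le32\Delta^2g^2A[x].$$

If, in addition, all $q$ layer means vanish, then $\|y\|^2\le G[y]/\gamma$. So on a subspace of codimension at most $q$,
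$$\|Rx\|^2\le(8\Delta^2/\gamma)\,A[x].$$

Let $R_t$ consist of the first $t$ columns of $R$. Then $T_0\preceq KR_tA_t^{-1}R_t^T$, and the nonzero eigenvalues of $R_tA_t^{-1}R_t^T$ are those of the pencil $(R_t^TR_t,A_t)$. By the minimax principle, the Decay Lemma applies with $\Lambda=32\beta g^2$ and $\tau=8\beta$. We have $|E|\le\Delta rq$ and $16\beta\le b\le\Lambda$. Therefore
$$\|T_{k_0}\|_F\le\Lambda\sqrt q+\frac{2\Lambda^2\sqrt q}b\le\frac{3\Lambda^2\sqrt q}b\le192\,\beta g^4\sqrt q .\qquad\square$$

**LEMMA 4.5.** *If the factorization has size $F$, then $M\le\Delta\sqrt F\,\|T_{k_0}\|_F$.*

*Proof.* Let $u$ and $v$ have layer distance at least $\rho$. By Lemma 3.1(b), the total weight of the remaining edges between $X_u$ and $X_v$ is a sum over walks. These walks run from $X_u\setminus[t]$ to $X_v\setminus[t]$ and have their interiors in $[t]$. Each takes at least $\rho=k_0+2$ link steps.

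Delete the first and last link steps of such a walk. The middle piece lies in $[t]$ and takes at least $k_0$ link steps. Each outer piece, read from the deleted link outward, ends at its first vertex outside $[t]$. By parts (c) and (d) of Lemma 3.1, the weight between $X_u$ and $X_v$ is at most
$$\sum_{e\text{ entering }X_u}\ \sum_{f\text{ entering }X_v}(T_{k_0})_{ef}.$$

This sum has at most $\Delta^2$ terms, and different pairs $(u,v)$ use different entries of $T_{k_0}$. Every remaining edge occupies a nonzero of $P$, so at most $F$ unordered pairs of clusters contribute to $M$. Thus $M$ is bounded by a sum of at most $\Delta^2F$ distinct entries of $T_{k_0}$. The Cauchy–Schwarz inequality completes the proof. □

*Proof of Theorem 4.2.* Lemmas 4.3–4.5 and the inequality $\Delta^2K\le\beta$ give
$$\sqrt F\ge\frac r{1728\cdot192\,\beta^2g^5\sqrt q}.$$
Square this inequality and use $g=O(\beta^{3/2}\log r)$. □

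## 5. Lower Bounds for Sparse Matrices

There are an absolute constant $\gamma>0$ and an infinite family of connected 3-regular graphs whose second Laplacian eigenvalues are at least $\gamma$; see [10]. Let $H$ be a member of this family with $r$ vertices. For $K\ge1$, let $G(r,K)$ be the ring with
$$q=\lceil C_1K^{5/2}\log r\rceil$$
layers. Here $C_1\ge2$ is an absolute constant, large enough that Theorem 4.2 applies with $6K$ in place of $K$. The graph $G(r,K)$ is connected and 5-regular.

Let $A$ be any ring matrix over $G(r,K)$. By Theorem 4.2, an incomplete factorization with $A/(6K)\preceq B\preceq A$ has size
$$\Omega\!\left(\frac{(rq)^2}{q^3K^{19}\log^{10}r}\right)=\Omega\!\left(\frac{(rq)^2}{K^{27}\log^{13}r}\right).\tag{5.1}$$
All implied constants in this section are absolute.

### 5.1. Unweighted Graphs of Bounded Degree

For unit weights we can weaken (F2) to a condition on signs alone.

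**THEOREM 5.1.** *Let $A$ be the Laplacian of $G(r,K)$ plus $\mu I$, where $0\le\mu\le q^{-2}$, and let $n=rq$. Let $B=(I-P)^TD(I-P)$, in any ordering, satisfy (F1), and suppose that $B_{ij}\ge0$ whenever $A_{ij}=0$. If $\kappa(A,B)\le K$, then $I-P$ has*
$$\Omega\!\left(\frac{n^2}{K^{27}\log^{13}n}\right)$$
*nonzeros. In particular, this holds for every incomplete factorization of $A$ with condition number at most $K$.*

*Proof.* The hypotheses are invariant under positive scaling of $B$. Scale it so that $A/(6K)\preceq B\preceq A/6$. The diagonal entries of $A$ are at most 6, so $|B_{ij}|\le\sqrt{B_{ii}B_{jj}}\le1$. Hence (F2) holds on the edges of $A$, and it holds elsewhere by hypothesis. With single vertices as clusters, $A$ is a ring matrix, since $A[\mathbf 1]=\mu rq\le r/q$. Now apply (5.1). □

The columns of the factor of Kyng and Sachdeva [12] are scaled columns of Laplacians, so that factor satisfies (F1). Only the sign condition separates their nearly linear upper bound from this nearly quadratic lower bound.

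A few outlying eigenvalues can make a condition number pessimistic. The next statement allows polynomially many of them to be discarded.

**COROLLARY 5.2.** *Let $0<\epsilon\le1$ and $\delta=\epsilon/60$.*

(a) *For infinitely many $n$ there is a connected 5-regular graph on $n$ vertices with the following property. If $A$ is its Laplacian plus a sufficiently small nonnegative multiple of $I$, then every incomplete factorization with $\kappa(A,B)\le n^\delta$ has size at least $n^{2-\epsilon}$.*

(b) *For infinitely many $n$ there is a positive definite $n\times n$ M-matrix $A$, a direct sum of shifted Laplacians of 5-regular graphs, with the following property. If $B$ is a positive definite incomplete factorization and all but $n^\delta$ eigenvalues of $B^{-1}A$ lie in some interval $[\alpha,n^\delta\alpha]$, then its size is at least $n^{2-\epsilon}$.*

*Proof.* Take $K=r^{2\delta}$ with $r$ large. For (a), use $G(r,K)$. For (b), take the direct sum of $\lfloor K\rfloor+1$ copies of the matrix in Theorem 5.1, with $\mu=q^{-2}$. In both cases $r\le n\le r^2$, so $n^\delta\le K\le n^{2\delta}$. Part (a) now follows from Theorem 5.1.

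For (b), induction on $i$ in (2.1) shows that $u_{ij}=0$ when $i$ and $j$ belong to different copies. So $B$ is a direct sum of incomplete factorizations of the copies. Some copy has no eigenvalue outside the interval, and its condition number is at most $K$. That copy has order at least $n/(2K)$, so its factorization has size $\Omega(n^2/(K^{29}\log^{13}n))$. This exceeds $n^{2-60\delta}$ for large $r$. □

### 5.2. A 3-Dimensional Problem

Every graph with $m$ vertices and maximum degree at most 6 can be drawn in a cube of side $O(\sqrt m)$ in $\mathbb Z^3$ [6]. In this drawing, vertices are grid points and edges are internally disjoint grid paths with at most seven bends.

Draw $G(r,K)$ in this way and multiply all coordinates by 4. Let $V$ be the set of grid points on the drawing, and let $n=|V|$. Then
$$rq\le n=O\big((rq)^{3/2}\big).$$
The subgraph of the grid induced by $V$ is a subdivision of $G(r,K)$. Each edge has become a path of length between 4 and $O(\sqrt{rq})$.

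On each path, give conductance 1 to one edge that touches neither end. Give all other edges conductance $\xi$, equal to twice the maximum path length, so that $\xi=O(\sqrt n)$. Let $A$ be the resulting weighted Laplacian plus $\mu I$, where $0\le\mu\le r/(qn)$. This is the seven-point matrix of a diffusion problem on the connected domain $V$, with Neumann boundary conditions, two coefficient values, and an optional small reaction term.

**THEOREM 5.3.** *Let $A$ be the matrix just defined, and suppose that $\kappa(A,B)\le K$. Suppose also that either*

(i) *$B$ is produced by a dropping algorithm, or*

(ii) *$B$ is an incomplete factorization with $\sigma(A,B)\le6K$.*

*Then the size of the factorization is*
$$\Omega\!\left(\frac{n^{4/3}}{K^{27}\log^{13}n}\right).$$

*Proof.* Take the edges of conductance 1 as links, and the components formed by the other edges as clusters. Two points of a cluster are joined by a path of at most $\xi$ edges of conductance $\xi$. The Cauchy–Schwarz inequality therefore gives condition 2 of Definition 4.1, and $A$ is a ring matrix over $G(r,K)$. In case (ii), the bound follows from Lemma 2.2, from (5.1), and from $(rq)^2=\Omega(n^{4/3})$.

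We show that (i) implies (ii). Suppose that some entry of conductance $\xi$ survives until its first endpoint $i$ is eliminated. Then $B_{ii}\ge d_i\ge\xi\ge A_{ii}/6$. Hence $\sigma(B,A)\ge1/6$ and $\sigma(A,B)\le6K$.

Otherwise, every such entry is dropped before it is used. The links form a matching, so no fill is ever created. The $rq$ branch points of the drawing touch no link, so they are isolated in $B$. Their indicator vector $x$ then satisfies $B[x]\le B[\mathbf 1]$. Therefore
$$rq\le A[x]\le\sigma(A,B)\,B[\mathbf 1]\le KA[\mathbf 1]\le Kr/q .$$
This is impossible, because $q^2>K$. □

Taking $K=r^{2\delta}$ as in Corollary 5.2, we again have $r\le n\le r^2$ for large $r$. So on these matrices, any dropping algorithm needs $n^{4/3-\epsilon}$ nonzeros to reach condition number $n^{\epsilon/60}$.

We can replace the irregular domain by a cube if we fill the gaps with a poor conductor. Take a cube of side $O(\sqrt{rq})$ that contains $V$ and has $n'$ grid points. Let $A_\eta$ be its seven-point matrix with Dirichlet boundary conditions. Edges of the drawing keep their conductances. All other edges, including those to the boundary, have conductance $\eta>0$.

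**COROLLARY 5.4.** *If $\eta$ is sufficiently small, depending on $r$ and $K$, then every incomplete factorization of $A_\eta$ with $\sigma(A_\eta,B)\le K$ and $\kappa(A_\eta,B)\le K$ has size $\Omega\big(n'^{4/3}/(K^{27}\log^{13}n')\big)$.*

*Proof.* Suppose that such factorizations, of size at most $F$, exist for a sequence $\eta\to0$. By Lemma 2.2 we may assume that $A_\eta/K\preceq B\preceq A_\eta$. The entries of $P$ and $D$ are then bounded. Pass to a subsequence on which the ordering and the pattern are constant and $P$ and $D$ converge.

The limit satisfies (F1), (F2), and $A_0/K\preceq B\preceq A_0$. Here $A_0$ is the matrix $A$ with $\mu=0$, padded with zeros. For $i\notin V$ we have $d_i\le B_{ii}=0$. Restricting $P$ and $D$ to $V$ therefore gives an incomplete factorization of $A$, of size at most $F$, that lies between $A/K$ and $A$. Hence $F$ is at least the bound in (5.1), and $n'=O((rq)^{3/2})$. □

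## 6. Conclusions

The sign pattern that makes MICC accessible to support-graph analysis also limits it. Suppose that a preconditioner has a diagonally dominant factor with nonpositive off-diagonals, and no negative edges other than those of $A$. On some unweighted graphs of degree five, it then needs $n^{2-\epsilon}$ nonzeros to reach condition number $n^{\epsilon/60}$. Likewise, on some three-dimensional problems with large coefficient jumps, dropping algorithms need nearly as much fill as nested dissection. Better orderings and better dropping rules cannot change these facts.

The theorems leave room for methods that go beyond dropping. These include rescaling the fill [11, 12], adding coarse vertices as in the multilevel preconditioners of [2], and running inner iterations. The theorems also do not cover schemes such as Tismenetsky's [20], in which entries omitted from the factor still generate fill.

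Two questions remain open. One is whether the three-dimensional bound holds for constant coefficients on an irregular domain; our proof uses the jump in the coefficients when it splits walks at links. The other is the correct exponent of $K$ in the tradeoff between fill and condition number.
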